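# The Signalling Dimension of Efficient Double Auctions: Nash versus Stackelberg

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a market in which $M$ users with concave pay-offs buy a divisible resource from $L$ link-suppliers with convex costs and no capacity limits. All agents are price-anticipating. Naveen and Sundaresan asked how many real numbers the agents must send if equilibria are to maximize social welfare, and whether this number falls when the suppliers bid first. We answer both questions for mechanisms that never run a deficit and have semialgebraic (more generally, o-minimal) rules. We require that pure equilibria exist and that all of them be efficient and individually rational.

Simultaneous bidding needs exactly $L+M+1$ numbers. When the suppliers lead, the minimum is $L+M$ if $L\ge2$, but $2M$ if $L=1$. The reason for the increase is that a sole supplier who leads must receive the entire surplus. In contrast, whenever at least two agents lead and at least one follows, one real number per agent suffices to implement exactly the competitive outcomes, and no protocol with such rules can use fewer numbers in total. In particular, a single link with two or more users can be traded with scalar bids and no efficiency loss by letting the users lead. We also show that two stages attain the smallest possible dimension when there are several resources.

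**Index Terms.** Network utility maximization, double auction, implementation theory, message space, Stackelberg equilibrium.

## I. Introduction

In mobile data offloading and network slicing, users buy rate from link-suppliers through a network-manager who knows neither pay-offs nor costs. Mechanisms for such markets aim to keep the bids short. Naveen and Sundaresan [1] showed what can go wrong. The double auction of Iosifidis et al. [2] is efficient when agents take prices as given, yet nothing is traded at its only Nash equilibrium. Letting the suppliers bid first recovers three quarters of the welfare for linear pay-offs and quadratic costs, but guarantees no positive fraction over all costs.

This led them to two questions about mechanisms in general [1, Sections I-C and VII]. What is the smallest signalling dimension that implements welfare maximization in Nash equilibrium? Is it strictly smaller in Stackelberg equilibrium? We compute both dimensions. The answer to the second question depends on whether the leading supplier has a competitor.

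### A. Related Work

Scalar bids go back to Kelly [3], and Johari et al. [4] bound their efficiency loss when the supply is elastic but not strategic. Scalar versions of the Vickrey–Clarke–Groves mechanism have efficient equilibria [5], [6], in models where no strategic supplier has to be paid from the receipts. For two-sided markets, Ndrio et al. [7] bound the welfare loss of a particular scalar mechanism.

Mount and Reiter [8] showed that the competitive mechanism has a smallest message space when agents are obedient. The closest work to ours is by Reichelstein and Reiter [9]. Under smoothness assumptions, they showed that Nash implementation of Walrasian allocations needs a larger space. For $N$ agents, one good and money, the two counts are $N$ and $N+1$. Our Theorems 1 and 2 establish these counts in the present model, where neither smoothness nor Walrasian payments are assumed. They are the benchmarks for our results on sequential bidding.

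Moore and Repullo [10] showed how much sequential mechanisms can implement. Bochet [11] implements the Walrasian rule with announcements of prices and allocations, and Echenique and Núñez [12] let a first mover price every alternative. Segal [13] shows that multistage mechanisms can greatly reduce the communication needed for Nash implementation; his agents announce whole alternatives. We know of no earlier computation of the exact dimension for a Stackelberg market.

We borrow several devices: making an agent face a price named by another [14], an outbidding contest that removes unwanted equilibria [15], the envelope argument behind the uniqueness of Groves payments [16], and Minty's parametrization of a monotone graph [17].

### B. Our Contributions

The table gives the minimum dimension under the definitions of Section II. These require pure equilibria, full implementation, individual rationality, no deficit and tame rules, and they assume unlimited capacities.

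| Order of bids | Minimum dimension |
|---|---|
| Simultaneous | $L+M+1$ |
| Suppliers first, $L=1$ | $2M$ |
| Suppliers first, $L\ge2$ | $L+M$ |
| Users first, $M\ge2$ | $L+M$ |

1. On a single link, every supplier-led mechanism that implements efficiency leaves every user with zero surplus (Theorem 3). This forces dimension $2M$ (Theorem 4), which for large $M$ is almost twice the Nash dimension.
2. With at least two leaders and at least one follower, one scalar per agent implements exactly the competitive outcomes (Theorem 5). A second stage thus removes the extra dimension that Nash incentives require.
3. With $d$ resources and $N$ agents, the minimum over all protocols is $(N-1)d+\min\{d,N-1\}$, even for obedient agents. Two stages attain it with strategic agents (Theorem 6).

Thus the order proposed in [1] strictly reduces the signalling dimension if and only if $L\ge2$ or $M=1$.

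### C. Paper Outline

Section II gives the model, and Section III a lower bound that ignores incentives. Section IV treats simultaneous bids. Sections V and VI treat the Stackelberg formulation, and Section VII treats several resources. Section VIII concludes. Proofs are in the appendices.

## II. System Model

There are $M\ge1$ users and $L\ge1$ suppliers of parallel links, and $N=L+M$. User $m$ has a concave pay-off $U_m$. Supplier $\ell$ has a strictly convex cost $V_\ell$, with $V_\ell(y)/y\to\infty$ as $y\to\infty$. All these functions are strictly increasing and continuously differentiable on $[0,\infty)$, and vanish at $0$. A *market* is any such profile of functions. As in the Stackelberg analysis of [1], capacities are unlimited.

Only each agent's total rate matters, so we use signed *trades* $z_i\in Z_i$. For a user, $Z_i=[0,\infty)$ and $u_i=U_i$. For a supplier, $Z_i=(-\infty,0]$ and $u_i(z_i)=-V_i(-z_i)$. Agent $i$ pays $t_i\in\mathbb R$ and obtains $u_i(z_i)-t_i$. An *outcome* is a pair $(\mathbf z,\mathbf t)$ satisfying

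$$\sum_i z_i\le0,\qquad \sum_i t_i\ge0. \tag{1}$$

That is, supply covers demand and the network-manager pays no subsidy.

An outcome is *efficient* if $\mathbf z$ solves

$$\text{SYSTEM:}\qquad \text{maximize } \sum_i u_i(z_i)\quad\text{subject to}\quad \sum_i z_i\le0,\quad z_i\in Z_i.$$

It is *individually rational* if $u_i(z_i)\ge t_i$ for all $i$. It is *competitive* at price $p>0$ if $\sum_i z_i=0$, $\mathbf t=p\mathbf z$, and each $z_i$ maximizes $u_i(\zeta)-p\zeta$ over $Z_i$.

Competitive outcomes are efficient and individually rational, and every market has one. Indeed, the growth condition gives a solution of SYSTEM, and its Lagrange multiplier is positive because pay-offs are strictly increasing.

A *mechanism* consists of bid sets $\Theta_i$, a rule $g$ mapping $\Theta=\prod_i\Theta_i$ to outcomes, and a nonempty set $K$ of *leaders*. The leaders bid simultaneously. The remaining agents, the *followers*, observe these bids and then bid simultaneously.

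**Definition 1 (Equilibrium).** An equilibrium is a pair $(\theta_K,\sigma)$ with two properties. For every leader profile $\theta'_K$, the profile $\sigma(\theta'_K)$ is a pure Nash equilibrium among the followers. The profile $\theta_K$ is a pure Nash equilibrium among the leaders, who anticipate $\sigma$.

This is Nash equilibrium when everyone leads. It is the Stackelberg equilibrium of [1] when the suppliers lead.

**Definition 2 (Implementation).** A mechanism *implements efficiency* if, in every market, it has an equilibrium and all its equilibrium outcomes are efficient and individually rational.

Counting real numbers requires some regularity, since otherwise many numbers can be interleaved in the digits of one.

**Definition 3 (Dimension).** A mechanism is *tame* if its bid sets and its rule are definable in an o-minimal expansion of the real field [18]. Its *signalling dimension* is $\dim\Theta=\sum_i\dim\Theta_i$. We write $D(K)$ for the least signalling dimension of a tame mechanism with leaders $K$ that implements efficiency.

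Semialgebraic rules are tame, including the mechanisms of [1] and all those constructed below. So are rules that also use exponentials and logarithms [19]. Tame rules may be discontinuous, and bid sets may be unbounded or disconnected. A finite bid set has dimension zero. Pay-offs and costs need not be definable.

## III. A Lower Bound without Incentives

In a nearly linear market there is almost no surplus to distribute. Individual rationality therefore almost determines the payments. Let

$$\Omega=\Big\{(\mathbf z,\mu): z_i\in Z_i\setminus\{0\}\ \forall i,\ \sum_i z_i=0,\ \mu>0\Big\},\qquad \mathcal W=\{(\mathbf z,\mu\mathbf z):(\mathbf z,\mu)\in\Omega\}.$$

The map $(\mathbf z,\mu)\mapsto(\mathbf z,\mu\mathbf z)$ is a bijection between these sets, and both have dimension $N$.

**Lemma 1.** Let $(\mathbf z,\mu)\in\Omega$ and $0<\varepsilon<\mu$. There is a market with $u_i'(z_i)=\mu$ for all $i$ in which every efficient, individually rational outcome has trades $\mathbf z$ and satisfies
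$$|t_i-\mu z_i|\le\varepsilon\sum_j|z_j|\qquad\text{for all } i.$$

**Theorem 1.** Let $g$ be a tame map from a set $\Theta$ to outcomes. Suppose that for every market some $g(\theta)$ is efficient and individually rational. Then $\dim\Theta\ge N$.

*Proof:* See Appendix A for both results. ∎

Here $\Theta$ may be the set of transcripts of a protocol with many rounds. In particular, $D(K)\ge N$ for every $K$.

## IV. Price-Anticipating Scenario: Nash Formulation

**Theorem 2.** If all agents bid simultaneously, then $D(K)=N+1$. The lower bound holds even if each market is only required to have one efficient, individually rational equilibrium.

*Proof:* See Appendix B. ∎

We describe the mechanism for the upper bound here, because Section VI builds on it. Each agent sends either a *quote*, which helps to describe a competitive outcome, or a *claim* $\zeta\in Z_i$, which demands a trade. Fix two distinct agents $a,b$, a *reserve* supplier $\rho$, and an order on the agents.

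> **QUOTE MECHANISM, NASH (QM-N)**
>
> A quote of $a$ is a pair $(p,z_a)\in(0,\infty)\times Z_a$. A quote of $b$ is a price $p'>0$. A quote of any other agent $i$ is a trade $z_i\in Z_i$.
>
> **N1.** If $a$ and $b$ both claim, nobody is served. The one whose claim has smaller absolute value is the *guarantor* ($a$ in a tie).
>
> **N2.** If exactly one of them claims, he is served his claim at the price quoted by the other. The other is the guarantor.
>
> **N3.** If both quote and someone else claims, the first claimant is served his claim at price $p$. The guarantor is $b$.
>
> **N4.** If all quote, put $z_b=-\sum_{i\ne b}z_i$. If $z_b\in Z_b$ and $p=p'$, the market *clears* with outcome $(\mathbf z,p\mathbf z)$. Otherwise nobody is served and $b$ is the guarantor.

**Settlement.** When the market does not clear, served agents get the stated trades and payments. The others trade nothing and pay nothing, with two exceptions:

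- If the served trades have a positive sum, $\rho$ supplies it without payment.
- The guarantor pays $1+\sum_{i\text{ served}}|t_i|$.

The guarantor is never served, and there is no shortfall when $\rho$ is served. So the settlement is consistent, and (1) holds at every bid profile.

**Lemma 2.** When the market does not clear, every unserved agent obtains at most $0$. The market clears in every equilibrium.

*Proof:* See Appendix B. ∎

## V. Stackelberg Formulation: A Single Link

Let $L=1$ and let the supplier be the only leader. The users' equilibria after a given bid do not depend on the supplier's cost. He can therefore imitate a supplier with any other cost, and this determines his revenue. The next result needs no tameness.

**Theorem 3.** Let $L=1$, and suppose a mechanism led by the supplier alone implements efficiency. Then in every equilibrium of every market, each user pays $t_m=U_m(z_m)$, and the supplier obtains the entire social welfare.

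*Proof:* See Appendix C. ∎

Thus perfect price discrimination is the only way to implement efficiency under this order. The bids must then carry each user's total pay-off as well as his rate.

**Theorem 4.** If $L=1$ and the supplier is the only leader, then $D(K)=2M$.

*Proof:* See Appendix D. ∎

*Remark:* The lower bound uses only quadratic costs and pay-offs of the form $\alpha\log(1+\kappa x)$. Tameness enters only through the fact that $g$ cannot raise dimension.

The upper bound comes from the familiar take-it-or-leave-it mechanism. We state it for any $L$, for use in Section VII.

> **CONTRACT MECHANISM (CM)**
>
> 1. A supplier $\rho$ leads and offers each other agent $i$ a contract $(z_i,t_i)\in Z_i\times\mathbb R$.
> 2. Each of them accepts, or rejects and gets $(0,0)$.
> 3. The leader supplies any shortfall and receives the sum of the accepted payments.

## VI. Stackelberg Formulation: Two or More Leaders

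**Theorem 5.** Suppose there are at least two leaders and at least one follower. There is a semialgebraic mechanism with $\Theta_i\subseteq\mathbb R$ for all $i$ whose equilibrium outcomes, in every market, are exactly the competitive outcomes. Hence $D(K)=N$.

*Proof:* See Appendix E. ∎

The theorem covers the supplier-led order when $L\ge2$ and the user-led order when $M\ge2$.

### A. The Mechanism

In QM-N the price is sent twice, because $a$ needs a price that he cannot influence. With two stages, this second price can be read from a follower's choice.

Fix a follower $c$, the *anchor*. For an *offset* $s\in\mathbb R$, offer him the quadratic tariff $s\eta+\eta^2/2$ for a trade $\eta$. His pay-off is then

$$\phi_s(\eta)=u_c(\eta)-s\eta-\tfrac12\eta^2,\qquad \eta\in Z_c.$$

**Lemma 3.** The function $\phi_s$ has a unique maximizer $r(s)$. Moreover, $\eta=r(s)$ if and only if $\eta$ is an optimal trade for $c$ at the fixed price $s+\eta$.

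*Proof:* See Appendix E. ∎

Thus $s$ names the price $s+r(s)$, which $a$ cannot influence. When this agrees with the price $p$ quoted by $a$, the two quotes also reveal the anchor's trade, $p-s$. The anchor's own bid is then free to carry the trade of $a$. This saves one number.

Fix distinct leaders $a,b$, an anchor $c$, and a reserve supplier $\rho\notin\{a,c\}$. Order the agents other than $a,b$ with the leaders first, then $c$, then the other followers. Settlement is as in Section IV.

> **QUOTE MECHANISM, STACKELBERG (QM-S)**
>
> Each agent sends a claim or a quote. A quote of $a$ is a price $p>0$. A quote of $b$ is an offset $s\in\mathbb R$. A quote of $c$ is a trade $z_a\in Z_a$ for agent $a$. A quote of any other agent $i$ is a trade $z_i\in Z_i$.
>
> **S1.** If $a$ and $b$ both claim, apply N1.
>
> **S2.** If $a$ quotes and $b$ claims, $b$ is served his claim at price $p$. The guarantor is $a$.
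>
> **S3.** If $a$ claims $\zeta$ and $b$ quotes, let $\eta$ be the claim of $c$, with $\eta=0$ if $c$ quotes. Then $c$ is served $\eta$ and pays $s\eta+\eta^2/2$, and $a$ is served $\zeta$ at price $s+\eta$. The guarantor is $b$.
>
> **S4.** If both quote and someone else claims, the first claimant is served his claim $\zeta$ and pays $p\zeta$. If he is the anchor, he also pays $(\zeta-p+s)^2/2$. The guarantor is $b$.
>
> **S5.** If all quote, put $z_c=p-s$ and $z_b=-\sum_{i\ne b}z_i$. If $z_c\in Z_c$ and $z_b\in Z_b$, the market clears with outcome $(\mathbf z,p\mathbf z)$. Otherwise apply S4 as if $c$ had claimed $0$.

### B. A Single Link with All Users Leading

The roles above can be assigned in all cases but one. If some supplier leads, let him be both $b$ and $\rho$. If no supplier leads and there are at least two followers, let $\rho$ be a supplier and let $c$ be another follower.

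In the remaining case, $L=1$ and the supplier is the only follower. We then take $\rho=c$ and make three changes.

- **V1.** Fix two users. Each may quote a price, quote an offset, or claim. One who quotes a price plays $a$, one who quotes an offset plays $b$, and a claimant plays the remaining role. If both claim, roles go by index. If both send the same kind of quote, nobody is served and the first of them is the guarantor.
- **V2.** In S5, clearing also requires $z_a\le z_b$.
- **V3.** In S3, replace $\eta$ by $\min\{\eta,-\zeta\}$. If the result equals $-\zeta$, charge $a$ the price $s$ instead of $s+\eta$.

By V3, the supplier's own trade always covers the claim in S3.

*Example:* Let $V(y)=y^2/2$ and $U_1(x)=U_2(x)=4\log(1+x)$. In equilibrium the users quote $p=2$ and $s=4$, and the supplier quotes $z_a=1$. Each user receives rate $1$ and keeps the surplus $4\log2-2$. By Theorem 3, he would keep nothing if efficiency were implemented with the supplier leading.

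### Discussion on Practical Implementation

These mechanisms are built to minimize dimension, and they have costs of other kinds. Like Definition 1, they presume that the agents know the market, although the network-manager does not. The rules are discontinuous. Off equilibrium they impose fines and unpaid supply, and N1 is an unbounded outbidding contest. In equilibrium, the budget balances exactly and everyone trades at one price.

The anchor is indifferent among the quotes that clear the market, and existence of equilibrium relies on his choosing the right one. No other way of breaking this tie creates an inefficient equilibrium.

## VII. Several Resources

A network slice may combine bandwidth, computation and storage. Suppose there are $d$ resources, so that $Z_i=\pm[0,\infty)^d$ and the supply constraint in (1) holds coordinatewise. Pay-offs are concave with positive partial derivatives. Costs are strictly convex, increasing and superlinear. All are continuously differentiable and vanish at $0$.

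**Theorem 6.** Let $D^*=(N-1)d+\min\{d,N-1\}$. Every tame map that can produce an efficient, individually rational outcome in each such market has a domain of dimension at least $D^*$. For a suitable set of leaders, a semialgebraic two-stage mechanism of dimension $D^*$ implements efficiency.

*Proof:* See Appendix F. ∎

If the network-manager may choose who leads, strategic behaviour therefore costs no signalling dimension at all.

## VIII. Conclusion

For tame, no-deficit mechanisms whose pure equilibria are all efficient and individually rational, we determined the two dimensions asked for in [1]. Letting the suppliers lead saves one number when there are several of them, and no protocol can save more. With one supplier, the same order forces perfect price discrimination and needs $2M$ numbers. If there are at least two users, reversing the order gives competitive outcomes with scalar bids.

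We have not determined the dimension for a single leader whose competitors follow. It also remains open whether scalar bids suffice if the rule must be continuous on connected bid sets, or if mixed equilibria must be efficient too.

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use the following facts about an o-minimal expansion of the real field [18, Chapters 1, 3, 4 and 7].

- **F1.** Sets described by first-order formulas in definable sets are definable. These include images, closures and sets of points of differentiability.
- **F2.** Dimension adds over products and is the maximum over finite unions. A definable map cannot raise it. If $E$ is nonempty and definable, then $\dim(\overline E\setminus E)<\dim E$, and so $\dim\overline E=\dim E$.
- **F3.** A definable set is a finite disjoint union of $C^1$ cells, each definably diffeomorphic to a Euclidean space. A definable map on $A\subseteq\mathbb R^e$ is defined and $C^1$ in a neighbourhood of each point of $A$, apart from a set of dimension less than $e$.

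*Proof of Lemma 1.* For users $m$ and suppliers $\ell$, set

$$U_m'(w)=\mu+\varepsilon\,\frac{z_m-w}{z_m+w},\qquad V_\ell'(w)=\mu+\varepsilon\,\frac{w-|z_\ell|}{|z_\ell|}.$$

This defines a market in which every $u_i$ is strictly concave and $u_i'(z_i)=\mu$. So $\mathbf z$ is the unique solution of SYSTEM.

We have $U_m'\le\mu+\varepsilon$ and $V_\ell'\ge\mu-\varepsilon$. Individual rationality therefore gives
$$t_i\le u_i(z_i)\le\mu z_i+\varepsilon|z_i|.$$
By (1) and $\sum_jz_j=0$,
$$t_i\ge-\sum_{j\ne i}t_j\ge\mu z_i-\varepsilon\sum_{j\ne i}|z_j|.\qquad ∎$$

*Proof of Theorem 1.* Letting $\varepsilon\to0$ in Lemma 1 shows that $\mathcal W\subseteq\overline{g(\Theta)}$. By F2, $N\le\dim g(\Theta)\le\dim\Theta$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* An unserved agent either trades nothing or supplies the shortfall, and he receives no money. So he obtains at most $0$, and the guarantor obtains at most $-1$.

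The guarantor is one of $a,b$. If the other of the two quotes, the guarantor can claim $0$ and be served nothing at no charge. If the other claims, the guarantor can make a claim of larger absolute value. Then nobody is served and he is no longer the guarantor. Either deviation gives him $0$, whatever the remaining agents bid. So a profile that does not clear is not an equilibrium. ∎

### A. Upper Bound

QM-N has dimension $N+1$. Suppose it clears at price $p$. By claiming, any one agent can obtain any trade at price $p$. Together with Lemma 2, this shows that every equilibrium outcome is competitive.

Conversely, let the quotes describe a competitive outcome at price $p$. A unilateral deviation gives the deviator either a trade at price $p$ or at most $0$. Neither is an improvement, so the quotes form an equilibrium.

### B. Lower Bound

Suppose $\dim\Theta\le N$ and every market has an efficient, individually rational Nash equilibrium. Relabelling bids does not change the game. By F3 we may therefore take each $\Theta_i$ to be a finite disjoint union of Euclidean spaces. Then $\Theta$ is a finite disjoint union of blocks $\mathbb R^{e_1}\times\dots\times\mathbb R^{e_N}$ with $\sum_ie_i\le N$.

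***Step 1: Regular bids.*** On $A=g^{-1}(\mathcal W)$, write
$$g(\theta)=\big(\mathbf z(\theta),\,p(\theta)\mathbf z(\theta)\big).$$
Call $\theta\in A$ *smooth* if its block has dimension $N$ and it has a neighbourhood in that block which lies in $A$ and on which $(\mathbf z,p)$ is $C^1$. Call it *regular* if, in addition, $\nabla p(\theta)\ne0$. Let $R$ be the set of regular profiles and let $E=g(\Theta\setminus R)$. We claim that

$$\dim(\mathcal W\cap\overline E)<N. \tag{2}$$

Since $\dim E\le N$, F2 gives $\dim(\overline E\setminus E)<N$. It remains to consider $\mathcal W\cap E=g(A\setminus R)$.

The points of $A$ that are not smooth form a set of dimension less than $N$ by F3, and so does their image. The smooth points with $\nabla p=0$ split into finitely many connected $C^1$ cells, and $p$ is constant on each. Their image thus involves finitely many prices and has dimension at most $N-1$. This proves (2).

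***Step 2: First-order conditions.*** By (2), the set
$$\Omega_0=\{(\mathbf z,\mu)\in\Omega:(\mathbf z,\mu\mathbf z)\notin\overline E\}$$
has dimension $N$. Fix $(\mathbf z,\mu)\in\Omega_0$. Let $\theta^\varepsilon$ be an efficient, individually rational equilibrium of the market in Lemma 1.

As $\varepsilon\to0$ we have $g(\theta^\varepsilon)\to(\mathbf z,\mu\mathbf z)$. Hence $\theta^\varepsilon$ is regular for small $\varepsilon$, with $\mathbf z(\theta^\varepsilon)=\mathbf z$ and $p(\theta^\varepsilon)\to\mu$.

Near $\theta^\varepsilon$, agent $i$ obtains $u_i(z_i(\theta))-p(\theta)z_i(\theta)$. Write $\nabla_i$ for the gradient in his own bid. At $\theta=\theta^\varepsilon$ we therefore have

$$\big(\mu-p(\theta)\big)\,\nabla_i z_i(\theta)=z_i(\theta)\,\nabla_i p(\theta)\qquad\text{for all } i. \tag{3}$$

***Step 3: A dimension count.*** At any regular $\theta$, the right side of (3) is nonzero for some $i$. So at most one $\mu$ solves (3), and that $\mu$ differs from $p(\theta)$. Consequently the definable set

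$$\Gamma=\{(\mathbf z(\theta),p(\theta),\mu):\theta\in R,\ \mu\text{ solves (3)}\}$$

is the image of a subset of $\Theta$ under a definable map, and has dimension at most $N$. It contains no point of the form $(\mathbf z,\mu,\mu)$.

By Step 2, however, $(\mathbf z,\mu,\mu)\in\overline\Gamma$ for every $(\mathbf z,\mu)\in\Omega_0$. Thus $\dim(\overline\Gamma\setminus\Gamma)\ge N\ge\dim\Gamma$, contradicting F2. ∎

## Appendix C: Proof of Theorem 3

Fix the users' pay-offs, and define

$$F(y)=\max\Big\{\sum_mU_m(x_m):\ \mathbf x\ge\mathbf 0,\ \sum_mx_m\le y\Big\}.$$

The function $F$ is concave and continuous, with $F(0)=0$. For $y>0$, its supergradients are the Lagrange multipliers of this problem. A maximizer has some $x_m>0$, which forces the multiplier to equal $U_m'(x_m)>0$. So $F$ is differentiable on $(0,\infty)$, and by concavity $F'$ is continuous there.

Call $(y,T)$ an *equilibrium pair* for a cost $V$ if, in some equilibrium, the supplier provides $y$ and receives $T$. By efficiency, $y$ is the unique maximizer of $F-V$. Individual rationality and (1) give

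$$0\le T\le\sum_mt_m\le\sum_mU_m(z_m)=F(y). \tag{4}$$

***Step 1: Imitation.*** Let $(y,T)$ and $(\tilde y,\tilde T)$ be equilibrium pairs for $V$ and $\tilde V$, with $\tilde y\ne y$. We claim that

$$\tilde T-V(\tilde y)<T-V(y). \tag{5}$$

Let $(\theta,\sigma)$ and $(\tilde\theta,\tilde\sigma)$ be the corresponding equilibria. Let $\hat\sigma$ agree with $\tilde\sigma$ at $\tilde\theta$ and with $\sigma$ elsewhere. The users' games do not involve the cost, so $\hat\sigma$ selects a users' equilibrium after every bid.

Consider a supplier with cost $V$ facing $\hat\sigma$. He obtains $\tilde T-V(\tilde y)$ from $\tilde\theta$, and at most $T-V(y)$ from any other bid. If (5) failed, $(\tilde\theta,\hat\sigma)$ would be an equilibrium for $V$ with the inefficient supply $\tilde y$. This proves the claim.

***Step 2: Quadratic costs.*** For $y>0$ let
$$V_y(w)=\frac{F'(y)}{2y}\,w^2.$$
The efficient supply for this cost is $y$. Choose an equilibrium pair $(y,T(y))$ for it. For $0<y<\tilde y$, applying (5) in both directions gives

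$$F'(\tilde y)\,\frac{y+\tilde y}{2\tilde y}<\frac{T(\tilde y)-T(y)}{\tilde y-y}<F'(y)\,\frac{y+\tilde y}{2y}.$$

Since $F'$ is continuous, $T$ is differentiable with $T'=F'$. By (4), $T(y)\to0$ as $y\to0$. Hence $T(y)=F(y)$ for all $y>0$.

***Step 3: Arbitrary costs.*** Let $(y,T)$ be any equilibrium pair for any $V$. Steps 1 and 2 give
$$T-V(y)>F(\tilde y)-V(\tilde y)$$
for all positive $\tilde y\ne y$. Letting $\tilde y\downarrow y$ yields $T\ge F(y)$.

So (4) gives $T=\sum_mt_m=\sum_mU_m(z_m)$. Since $t_m\le U_m(z_m)$ for each user, each of these inequalities is an equality. The supplier obtains $F(y)-V(y)$, which is the whole welfare. ∎

## Appendix D: Proof of Theorem 4

*Lower bound.* Fix arbitrary positive numbers $x_m,\tau_m$ for $m=1,\dots,M$, and choose $0<\mu<\min_m\tau_m/x_m$. Put

$$U_m(w)=\tau_m\,\frac{\log(1+\kappa_mw/x_m)}{\log(1+\kappa_m)},\qquad V(w)=\frac{\mu w^2}{2\sum_mx_m}.$$

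Then $U_m(x_m)=\tau_m$ and
$$U_m'(x_m)=\frac{\tau_m}{x_m}\cdot\frac{\kappa_m}{(1+\kappa_m)\log(1+\kappa_m)}.$$
The last factor tends to $1$ as $\kappa_m\to0$ and to $0$ as $\kappa_m\to\infty$. We may therefore choose $\kappa_m>0$ with $U_m'(x_m)=\mu$.

The unique efficient rates are now $\mathbf x$. By Theorem 3, user $m$ pays $\tau_m$ in equilibrium. Thus the projection of $g(\Theta)$ on the users' rates and payments contains $(0,\infty)^{2M}$. By F2, $\dim\Theta\ge2M$.

*Upper bound.* CM has dimension $2(N-1)$, which is $2M$ when $L=1$. Let $W^*\ge0$ be the optimal welfare, and let $\mathbf z^*$ be competitive trades.

Each follower's pay-off depends only on his own contract and answer, and rejection gives him $0$. So the leader obtains at most the realized welfare, which is at most $W^*$.

For $\varepsilon>0$, the contracts $(z_i^*,u_i(z_i^*)-\varepsilon)$ must all be accepted. They give the leader $W^*-(N-1)\varepsilon$. He therefore obtains $W^*$ in every equilibrium, and the outcome is efficient and individually rational. Taking $\varepsilon=0$, with followers who accept when indifferent, gives an equilibrium. ∎

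## Appendix E: Proofs of Lemma 3 and Theorem 5

*Proof of Lemma 3.* Since $u_c(\eta)\le u_c'(0)\eta$, the strictly concave function $\phi_s$ tends to $-\infty$ as $|\eta|\to\infty$. It thus has a unique maximizer.

The concave functions $\phi_s$ and $w\mapsto u_c(w)-(s+\eta)w$ have the same derivative at $\eta$. So $\eta$ maximizes one over $Z_c$ if and only if it maximizes the other. ∎

*Proof of Theorem 5.* Each bid set is a disjoint union of at most three intervals, and so embeds semialgebraically in $\mathbb R$. The rules are semialgebraic. By Theorem 1, it remains only to identify the equilibrium outcomes.

Lemma 2 holds for QM-S with the same proof, because the guarantor's deviation yields $0$ whatever the followers do. Steps 1 to 3 treat QM-S itself, and Step 4 treats the variant.

***Step 1: The anchor's problem.*** Suppose every agent other than $c$ quotes. By S4, a claim $\eta$ gives the anchor

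$$u_c(\eta)-p\eta-\tfrac12(\eta-p+s)^2=\phi_s(\eta)-\tfrac12(p-s)^2. \tag{6}$$

A quote that clears the market gives him the value of (6) at $\eta=p-s$. Any other quote gives him its value at $\eta=0$. So claiming $r(s)$ is always a best response. A quote that clears the market is a best response if and only if $p-s=r(s)$.

***Step 2: Every equilibrium outcome is competitive.*** By Lemma 2 the market clears. Everyone quotes, and the outcome is $(\mathbf z,p\mathbf z)$ with $\sum_iz_i=0$. We check that each trade is optimal at price $p$.

- For $c$, Step 1 gives $z_c=p-s=r(s)$. By Lemma 3 this trade is optimal at price $s+r(s)=p$.
- If $a$ deviates to a claim, S3 applies. The anchor then maximizes $\phi_s$, so $\eta=r(s)$ in every equilibrium of the followers. Thus $a$ can secure any trade at price $p$.
- Agent $b$ can secure any trade at price $p$ by S2.
- Any other leader can do so by S4. He precedes all followers, so their response is irrelevant.
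- Any other follower can do so by S4, since he would be the only claimant.

As none of these deviations is profitable, the outcome is competitive.

***Step 3: Every competitive outcome arises.*** Let $(\mathbf z,p\mathbf z)$ be competitive, and put $s=p-z_c$. Lemma 3 gives $r(s)=z_c$. Let $a$ quote $p$, let $b$ quote $s$, and let the other leaders quote their trades. Define the followers' response as follows.

- After this leader profile, $c$ quotes $z_a$ and the other followers quote their trades.
- After any other leader profile, $c$ claims $r(s')$ if $b$ has quoted an offset $s'$, and claims $0$ otherwise. The other followers quote $0$.

The first response is an equilibrium among the followers. Step 1 covers $c$. Any other follower who deviates gets either a trade at price $p$ or at most $0$, and neither beats his competitive pay-off.

The second response is also an equilibrium. Under S1 or S2, or when a leader is served under S4, the followers' bids have no effect. Under S3 only the anchor's bid matters, and it is optimal. If all leaders quote, the anchor's claim is optimal by Step 1, and its priority makes the other followers' bids irrelevant.

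Finally, consider a deviating leader. If he sends a different quote, the anchor claims. The deviator is then unserved and obtains at most $0$. If he claims, he is served at price $p$; for $a$ this is because $s+r(s)=p$. No deviation is profitable.

***Step 4: The variant V1–V3.*** Lemma 2 still holds. In the new case of two quotes of the same kind, the guarantor can again claim $0$. Step 1 is unchanged.

Now suppose $a$ claims $\zeta\ge0$ against an offset $s$. Under V3 the supplier maximizes $\phi_s$ over trades at most $-\zeta$. His unique optimal trade is $\min\{r(s),-\zeta\}$, and claiming $r(s)$ achieves it. So the price paid by $a$ is

$$\begin{cases}s+r(s)&\text{if }\zeta<-r(s),\\ s&\text{otherwise.}\end{cases} \tag{7}$$

In Step 2, only the argument for $a$ changes. We still have $z_c=r(s)$ and $p=s+r(s)$. If $r(s)=0$, then (7) equals $p$ for every claim. If $r(s)<0$, then V2 gives
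$$z_a\le\tfrac12(z_a+z_b)\le-\tfrac12r(s)<-r(s).$$
So $a$ can obtain every trade near $z_a$ at price $p$. By concavity, $z_a$ is optimal at that price.

In Step 3, give role $a$ to whichever of the two users has the smaller competitive trade, so that V2 holds. Since $r(s)\le0$, the price (7) is never below $p$, and no claim benefits $a$. A deviation to the other kind of quote leaves nobody served, whatever the supplier bids, and gives at most $0$. The rest of Step 3 is unchanged. ∎

## Appendix F: Proof of Theorem 6

*Lower bound.* Take trades $z_i$ in the interiors of the sets $Z_i$ with $\sum_iz_i=0$, and take $\mu\in(0,\infty)^d$. Apply the construction of Lemma 1 to each resource, and add the resulting functions. The same two inequalities for the payments show that $\overline{g(\Theta)}$ contains $(\mathbf z,(\mu\cdot z_i)_i)$.

The vectors $z_1,\dots,z_{N-1}$ range over a nonempty open subset of $\mathbb R^{(N-1)d}$. On a dense open part of it, the linear map $\mu\mapsto(\mu\cdot z_i)_i$ has rank $\min\{d,N-1\}$. These outcomes therefore form a set of dimension at least $D^*$, and F2 gives $\dim\Theta\ge D^*$.

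*Upper bound.* Competitive outcomes exist as in Section II, now with a positive price vector. Compute all shortfalls coordinatewise.

If $d\ge N-1$, use CM with vector trades. Its dimension is $(N-1)(d+1)=D^*$, and the argument in Appendix D applies unchanged.

If $d<N-1$, then $N\ge3$. Let the leaders be a supplier $b=\rho$ and one other agent $a$. Use QM-S with $p\in(0,\infty)^d$ and $s\in\mathbb R^d$. Read products as inner products, squares as squared Euclidean norms, and absolute values of claims as norms. Lemmas 2 and 3 and Steps 1 to 3 of Appendix E hold as written under this reading, and the variant is not needed. The dimension is $Nd=D^*$. ∎
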